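# Geodesic Convexity of Log-Determinants via Hadamard's Inequality

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Wiesel proved that Kronecker products preserve geodesic convexity (g-convexity) on positive definite matrices, and that $\log|\sum_i \mathbf H_i\mathbf Q^{\pm1}\mathbf H_i^T|$ is g-convex when the columns of the $\mathbf H_i$ jointly span the space. We give a short, self-contained proof under the same assumptions. After a change of basis, the log-determinant result takes one line: Hadamard's inequality followed by the concavity of the scalar function $x^t$ for $0\le t\le1$. No derivatives, operator inequalities, determinant expansions or auxiliary minimizations are needed. The g-convexity of the robust, Kronecker and hybrid negative-log-likelihoods follows.**

*Index Terms*—**Geodesic convexity, Hadamard's inequality, Kronecker models, robust covariance estimation.**

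## I. INTRODUCTION

Many covariance estimators minimize objectives that are not convex along straight lines, but are convex along the geodesics of the positive definite cone. This is enough to make every local minimum global. Wiesel [1] established this property for scaled Gaussian and Kronecker structured models. His main result, Lemmas 1–3 of [1], treats quadratic forms, log-determinants and Kronecker products, and all five theorems of [1] follow from it. The difficult part is the log-determinant, and that is the part we simplify.

We know of four earlier approaches to it. The first differentiates twice, and obtains the sign from a lemma on projection matrices [1] or from Kadison's inequality [2], [3]. The second uses Ando's operator inequality for the matrix geometric mean [4]–[6]. The third expands the determinant by the Cauchy–Binet formula or by mixed discriminants, and then applies the convexity of log-sum-exp [7]–[9]. The fourth, noted in [10], obtains the function by minimizing a Kronecker negative-log-likelihood over one of its factors.

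Our observation is that a determinant can simply be replaced by the product of the diagonal entries. This is always an upper bound, and in a suitable basis it is exact at both ends of the geodesic. What remains is a scalar inequality.

The ingredients are classical. The diagonal description of geodesics appears, for example, in [11]. Applying scalar Jensen to the diagonal entries in an eigenbasis is an old device for trace functions [12]. The normalized determinant inequality that we prove is also a consequence of known Jensen inequalities for positive maps [13]. Our treatment of quadratic forms and Kronecker products is a condensed form of standard arguments [1], [11], [14]. The contribution is the proof of Lemma 2 below, which we have not found in the literature.

Section II contains the whole proof of the main result. Sections III–V derive the theorems on the robust, Kronecker and hybrid models. Section VI compares the proof with its predecessors, and the Appendix proves the two elementary inequalities that it uses.

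We write $\mathbb S^m_{++}$ for the real symmetric positive definite $m\times m$ matrices, and $\mathbb R^n_{++}$ for the vectors with $n$ positive entries. The symbols $|\cdot|$ and $\otimes$ stand for the determinant and the Kronecker product, and $\mathbf e_l$ is the $l$th standard basis vector.

## II. GEODESIC CONVEXITY

### A. Geodesics

*Definition 1:* The geodesic between $\mathbf Q_0,\mathbf Q_1\in\mathbb S^m_{++}$ is

$$\mathbf Q_t=\mathbf Q_0^{\frac12}\left(\mathbf Q_0^{-\frac12}\mathbf Q_1\mathbf Q_0^{-\frac12}\right)^t\mathbf Q_0^{\frac12},\qquad t\in[0,1].\tag{1}$$

Positive scalars are treated as $1\times1$ matrices, so that $q_t=q_0^{1-t}q_1^t$.

*Definition 2:* A function $f$ is g-convex if $f(\mathbf Q_t)\le(1-t)f(\mathbf Q_0)+tf(\mathbf Q_1)$ on every geodesic. A function of several variables is jointly g-convex if this inequality holds when each variable moves along its own geodesic.

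*Lemma 1:* Any $\mathbf Q_0,\mathbf Q_1\in\mathbb S^m_{++}$ can be written as $\mathbf Q_0=\mathbf A\mathbf A^T$ and $\mathbf Q_1=\mathbf A\mathbf D\mathbf A^T$, where $\mathbf A$ is invertible and $\mathbf D$ is diagonal with positive entries $d_l$. For every such representation,

$$\mathbf Q_t=\mathbf A\mathbf D^t\mathbf A^T.\tag{2}$$

*Proof:* Put $\mathbf A=\mathbf Q_0^{\frac12}\mathbf U$. The two conditions say that $\mathbf U$ is orthogonal and that $\mathbf Q_0^{-\frac12}\mathbf Q_1\mathbf Q_0^{-\frac12}=\mathbf U\mathbf D\mathbf U^T$. The spectral theorem provides such a pair, and substituting any such pair in (1) gives (2). ∎

Thus the geodesics are exactly the curves of the form (2).

### B. Positive Weights

The next lemma is the key step.

*Lemma 2:* Let $\mathbf v_1,\dots,\mathbf v_N$ span $\mathbb R^p$, let $d_1,\dots,d_N>0$, and put $\mathbf M_t=\sum_k d_k^t\,\mathbf v_k\mathbf v_k^T$. Then

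$$|\mathbf M_t|\le|\mathbf M_0|^{1-t}|\mathbf M_1|^t,\qquad t\in[0,1].\tag{3}$$

*Proof:* Each $\mathbf M_t$ is positive definite because the vectors span. By Lemma 1, $\mathbf M_0=\mathbf B\mathbf B^T$ and $\mathbf M_1=\mathbf B\mathbf E\mathbf B^T$ with $\mathbf E$ diagonal. Replacing each $\mathbf v_k$ by $\mathbf B^{-1}\mathbf v_k$ divides both sides of (3) by $|\mathbf M_0|$. We may therefore assume that $\mathbf M_0=\mathbf I$ and that $\mathbf M_1$ is diagonal.

The entries $v_{kj}$ of the vectors now satisfy $\sum_k v_{kj}^2=1$ for every $j$. Hadamard's inequality $|\mathbf M|\le\prod_jM_{jj}$ and the concavity of $x^t$ give

$$|\mathbf M_t|\;\le\;\prod_{j=1}^p\sum_k v_{kj}^2\,d_k^t\;\le\;\prod_{j=1}^p\Big(\sum_k v_{kj}^2\,d_k\Big)^t\;=\;|\mathbf M_1|^t.\tag{4}$$

∎

### C. Positive Definite Matrices

*Theorem 1 ([1, Lemmas 1–3]):* Let $a\in\{1,-1\}$.

1. For every $\mathbf h\in\mathbb R^m$, the function $\mathbf h^T\mathbf Q^a\mathbf h$ is g-convex in $\mathbf Q\in\mathbb S^m_{++}$.
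2. If the columns of $\mathbf H_1,\dots,\mathbf H_n\in\mathbb R^{p\times m}$ jointly span $\mathbb R^p$, then $\log\left|\sum_i\mathbf H_i\mathbf Q^a\mathbf H_i^T\right|$ is g-convex in $\mathbf Q\in\mathbb S^m_{++}$.
3. If $f$ is g-convex on $\mathbb S^m_{++}$ and $m=m_1\cdots m_J$, then $f(\mathbf R_1\otimes\cdots\otimes\mathbf R_J)$ is jointly g-convex in the matrices $\mathbf R_j\in\mathbb S^{m_j}_{++}$.

*Proof:* The inverse of (2) is $\mathbf A^{-T}(\mathbf D^{-1})^t\mathbf A^{-1}$, which has the same form. Hence, for either sign of $a$, we may write $\mathbf Q_t^a=\mathbf A\mathbf D^t\mathbf A^T$.

For part 1, the function $\mathbf h^T\mathbf Q_t^a\mathbf h=\sum_l(\mathbf h^T\mathbf A\mathbf e_l)^2d_l^t$ is convex in $t$.

For part 2, we have

$$\sum_i\mathbf H_i\mathbf Q_t^a\mathbf H_i^T=\sum_{i,l}d_l^t\,(\mathbf H_i\mathbf A\mathbf e_l)(\mathbf H_i\mathbf A\mathbf e_l)^T.\tag{5}$$

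The vectors $\mathbf H_i\mathbf A\mathbf e_l$ span $\mathbb R^p$ since $\mathbf A$ is invertible. Apply Lemma 2 and take logarithms.

For part 3, write the geodesic of the $j$th factor as $\mathbf A_j\mathbf D_j^t\mathbf A_j^T$. The mixed product rule gives

$$\bigotimes_j\mathbf A_j\mathbf D_j^t\mathbf A_j^T=\Big(\bigotimes_j\mathbf A_j\Big)\Big(\bigotimes_j\mathbf D_j\Big)^t\Big(\bigotimes_j\mathbf A_j\Big)^T.\tag{6}$$

This curve has the form (2). It is therefore a geodesic, and $f$ satisfies the required inequality along it. ∎

For the applications, note that (2) makes $\log|\mathbf Q_t|=\log|\mathbf Q_0|+t\log|\mathbf D|$ affine in $t$. Together with part 1, this shows that the Gaussian loss

$$\ell(\mathbf x;\mathbf\Sigma)=\mathbf x^T\mathbf\Sigma^{-1}\mathbf x+\log|\mathbf\Sigma|\tag{7}$$

is g-convex in $\mathbf\Sigma$ for every $\mathbf x$. The same holds with any real coefficient in front of $\log|\mathbf\Sigma|$.

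## III. ROBUST MODEL

Consider independent observations $\mathbf x_i\sim\mathcal N(\mathbf 0,q_i\mathbf Q)$, $i=1,\dots,n$, with unknown $\mathbf q\in\mathbb R^n_{++}$ and $\mathbf Q\in\mathbb S^p_{++}$. Up to constants, the negative-log-likelihood and its two concentrated forms are

$$L_{\rm robust}(\mathbf q,\mathbf Q)=\sum_i\ell(\mathbf x_i;q_i\mathbf Q),\tag{8}$$

$$L_{{\rm robust}\,\mathbf Q}(\mathbf Q)=p\sum_i\log\left(\mathbf x_i^T\mathbf Q^{-1}\mathbf x_i\right)+n\log|\mathbf Q|,\tag{9}$$

$$L_{{\rm robust}\,\mathbf q}(\mathbf q)=p\sum_i\log q_i+n\log\Big|\sum_i q_i^{-1}\mathbf x_i\mathbf x_i^T\Big|.\tag{10}$$

The conditions on the data in the next theorem are exactly those that make these functions finite. The statement about (9) is originally due to [15].

*Theorem 2 ([1, Theorems 1–3]):* The function (8) is jointly g-convex in $\mathbf q$ and $\mathbf Q$. If every $\mathbf x_i$ is nonzero, then (9) is g-convex in $\mathbf Q$. If the $\mathbf x_i$ span $\mathbb R^p$, then (10) is g-convex in $\mathbf q$.

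*Proof:* For (8), apply part 3 of Theorem 1 to (7), using $q_i\mathbf Q=q_i\otimes\mathbf Q$. In (9) and (10), the terms $\log|\mathbf Q|$ and $\log q_i$ are affine along geodesics. Each remaining term of (9) is covered by part 2, with $a=-1$ and the single one-row matrix $\mathbf x_i^T$. The remaining term of (10) is covered by Lemma 2, with $\mathbf v_i=\mathbf x_i/\sqrt{q_{i0}}$ and $d_i=q_{i0}/q_{i1}$, where $q_{i0}$ and $q_{i1}$ are the endpoints of the geodesic of $q_i$. ∎

## IV. KRONECKER MODEL

Next, let the observations share the covariance $\mathbf R_1\otimes\cdots\otimes\mathbf R_J$, with unknown factors $\mathbf R_j\in\mathbb S^{m_j}_{++}$. The objective is

$$L_{\rm kron}(\mathbf R_1,\dots,\mathbf R_J)=\sum_i\ell(\mathbf x_i;\mathbf R_1\otimes\cdots\otimes\mathbf R_J).\tag{11}$$

*Theorem 3 ([1, Theorem 4] and its multi-way form):* For any data and any $J$, the function (11) is jointly g-convex.

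*Proof:* Apply part 3 of Theorem 1 to (7) and sum over $i$. ∎

## V. HYBRID ROBUST KRONECKER MODEL

Giving each observation its own scale $q_i>0$ leads to

$$L_{\rm hybrid}(\mathbf q,\mathbf R_1,\dots,\mathbf R_J)=\sum_i\ell(\mathbf x_i;q_i\,\mathbf R_1\otimes\cdots\otimes\mathbf R_J).\tag{12}$$

*Theorem 4 ([1, Theorem 5], there with $J=2$):* For any data and any $J$, the function (12) is jointly g-convex.

*Proof:* In the $i$th term, regard $q_i$ as one more Kronecker factor, of size one, and argue as in Theorem 3. ∎

## VI. DISCUSSION

We recovered the three lemmas and five theorems in the body of [1] with no added assumptions. The table lists what each proof of the log-determinant result needs beyond the basic description of geodesics.

| Approach | Ingredients |
|---|---|
| Second derivative [1]–[3] | Two derivatives of the log-determinant, then a projection inequality or Kadison's inequality |
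| Geometric mean [5], [6] | Ando's operator inequality, then monotonicity of the determinant in the semidefinite order |
| Expansion [7]–[9] | Cauchy–Binet or nonnegativity of mixed discriminants, then convexity of log-sum-exp |
| Profile likelihood [10] | Theorem 3, the solution of the Gaussian likelihood problem, and preservation of g-convexity under partial minimization |
| Lemma 2 | Hadamard's inequality, then concavity of $x^t$ |

The expansion proof is the closest competitor, since it is also brief once Cauchy–Binet is granted. Its scalar step is equivalent to ours, but is applied to a sum over $\binom Np$ minors. We apply it to the $p$ diagonal entries. The expansion theorem is thereby replaced by the one-line inequality (13), at the price of a second use of Lemma 1, which was already needed to describe the geodesics.

The argument also gives the extension to positive maps in [5]. Let $\Phi$ be a linear map that preserves positive semidefiniteness, let $\mathbf C$ be positive semidefinite, and suppose that $\mathbf C+\Phi(\mathbf Q)$ is positive definite whenever $\mathbf Q$ is. Along a geodesic,

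$$\mathbf C+\Phi(\mathbf Q_t^a)=1^t\,\mathbf C+\sum_ld_l^t\,\Phi(\mathbf A\mathbf e_l\mathbf e_l^T\mathbf A^T).$$

Each matrix on the right is a sum of terms $\mathbf v\mathbf v^T$. Lemma 2 therefore shows that $\log|\mathbf C+\Phi(\mathbf Q^a)|$ is g-convex for $a=\pm1$.

## APPENDIX

We include the standard proofs of the two inequalities used in (4).

*Hadamard's inequality:* Let $\mathbf M=\mathbf L\mathbf L^T$ be the Cholesky factorization of $\mathbf M\in\mathbb S^p_{++}$. Since $\mathbf L$ is triangular,

$$|\mathbf M|=\prod_jL_{jj}^2\le\prod_j\sum_lL_{jl}^2=\prod_jM_{jj}.\tag{13}$$

*Concavity of $x^t$:* Let $w_k\ge0$ sum to one, let $d_k>0$, and put $\mu=\sum_kw_kd_k$. For $t\in[0,1]$, Bernoulli's inequality $x^t\le1-t+tx$ at $x=d_k/\mu$ gives

$$\sum_kw_kd_k^t\le\mu^t\sum_kw_k\left(1-t+t\,d_k/\mu\right)=\mu^t.\tag{14}$$

## REFERENCES

[1] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Process.*, vol. 60, no. 12, pp. 6182–6189, 2012.

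[2] N. K. Vishnoi, "Geodesic convex optimization: Differentiation on manifolds, geodesics, and convexity," arXiv:1806.06373, 2018.

[3] V. Kargin, "An algebraic characterization of non-singular matrix semicircles," arXiv:2604.23089, 2026, Lemma B.2.

[4] T. Ando, "Concavity of certain maps on positive definite matrices and applications to Hadamard products," *Linear Algebra Appl.*, vol. 26, pp. 203–241, 1979.

[5] S. Sra and R. Hosseini, "Conic geometric optimisation on the manifold of positive definite matrices," arXiv:1312.1039, 2013, Sec. 2.1.

[6] N. K. Vishnoi and O. Yıldız, "On geodesically convex formulations for the Brascamp-Lieb constant," arXiv:1804.04051, 2018.

[7] F. Barthe, "On a reverse form of the Brascamp-Lieb inequality," *Invent. Math.*, vol. 134, no. 2, pp. 335–361, 1998.

[8] L. Gurvits and A. Samorodnitsky, "A deterministic algorithm for approximating the mixed discriminant and mixed volume, and a combinatorial corollary," *Discrete Comput. Geom.*, vol. 27, no. 4, pp. 531–550, 2002.

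[9] P. Nayar and T. Tkocz, "On a convexity property of sections of the cross-polytope," arXiv:1810.02038, 2018, Lemma 4.

[10] M. Drton, S. Kuriki, and P. Hoff, "Existence and uniqueness of the Kronecker covariance MLE," arXiv:2003.06024, 2020, Sec. 2.2.

[11] L. Dümbgen and D. E. Tyler, "Geodesic convexity and regularized scatter estimators," arXiv:1607.05455, 2016, Sec. 3.

[12] E. H. Lieb and G. K. Pedersen, "Convex multivariable trace functions," arXiv:math/0107062, 2001.

[13] J.-C. Bourin and E.-Y. Lee, "Unitary orbits of Hermitian operators with convex or concave functions," arXiv:1109.2384, 2011.

[14] I. Soloveychik and D. Trushin, "Gaussian and robust Kronecker product covariance estimation: Existence and uniqueness," arXiv:1512.00336, 2015.

[15] C. Auderset, C. Mazza, and E. A. Ruh, "Angular Gaussian and Cauchy estimation," *J. Multivar. Anal.*, vol. 93, no. 1, pp. 180–197, 2005.
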